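# Spectral Change Point Detection for High Dimensional Time Series with Mixed Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Many recorded panels carry sinusoids, or spectral lines, on top of a continuous spectrum. We determine what these lines cost when the aim is to detect breaks in the continuous spectrum of a $p$-variate series of length $N$. The continuous part is piecewise stationary and Gaussian, with known bounds on its sparse spectral norms. Each series carries at most $r$ lines, where $r$ is known and the amplitudes and frequencies are unrestricted. A $k$-sparse change of relative peak size $\kappa$ and bandwidth $1/D$ is detected and isolated once the adjacent segments have length of order
$$D\left\{\frac{k\log(ep/k)+\log N}{\kappa^2}+\theta\right\}.$$
Here $\theta=\sqrt k\,r/\kappa$ in general, $\theta=r/\kappa$ if all series share the same $r$ frequencies, and $\theta=r$ if the lines have independent amplitudes and uniform phases and keep their law across the break. For $\kappa\le1/6$, all three rates are minimax optimal up to constants, apart from the $\log N$ term. The first two lower bounds allow the lines to depend on the noise. For deterministic lines that never change, they hold up to a power of $\log N$. The method clips the eigenvalues of a Hankel matrix of each series before the series are combined. It searches over all supports, and a version restricted to pairs of series runs in polynomial time.

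## 1 Introduction

A long multivariate recording is seldom stationary, and its breaks often lie in the second-order structure. Methods that look for such breaks across frequencies or scales include those of Preuss et al. (2015), Cho and Fryzlewicz (2015), Schröder and Ombao (2019) and Cho et al. (2024). Zhang and Chan (2023) considered changes that involve a few series and a band of frequencies. They project a CUSUM tensor of block spectra on a sparse, frequency-specific direction, and prove consistency for weakly dependent linear processes.

Weak dependence excludes spectral lines. Yet electrical recordings contain mains hum, economic series contain calendar cycles, and each sensor on a machine has its own harmonics. One strong line can dominate any statistic that is linear in the periodogram. Zhang and Chan removed a line at a known frequency from their EEG data, and left the combination of high dimension, mixed spectra and structural breaks as an open problem.

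We solve this problem for sparse changes in a Gaussian continuous part, given bounds on its spectrum and on the number of lines. The required segment length is that of the line-free problem plus $D\theta$, where $\theta$ is as follows.

| Lines, at most $r$ per series | $\theta$ |
|---|---|
| Arbitrary | $\sqrt k\,r/\kappa$ |
| Arbitrary, with frequencies common to all series | $r/\kappa$ |
| Independent, with uniform phases and the same law on both sides of the break | $r$ |

The amplitudes and the separation of the frequencies play no role. For $\kappa\le1/6$, each entry is optimal up to a constant. In the first two rows, the lower bound loses a power of $\log N$ if the lines must be deterministic.

The factor $\sqrt k$ is specific to high dimension, and it affects how a method must be built. A projection of $k$ series can contain $kr$ lines. A test that sees only this projection pays $kr/\kappa$, even when the direction of the change is known. The lines must therefore be dealt with series by series, before projecting.

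We do so without estimating them. A sinusoid adds a matrix of rank at most two to the Hankel matrix of a series. After a bounded rational function is applied to that matrix, the effect of the sinusoid is bounded in nuclear norm, whatever its amplitude. We then show that this nonlinear operation preserves the signal, with an error that does not grow with $k$.

The closest optimality results concern models without lines. They are due to Wang et al. (2021) and Moen (2024) for covariance changes in independent data, and to Nadin et al. (2026) for comparing two smooth scalar spectra. Chiu (1990) and von Sachs (1994) gave peak-insensitive estimators of a scalar spectrum. Juditsky and Nemirovski (2015) test for signals in white noise in the presence of harmonic nuisances, and Bianco and Cappello (2026) segment series according to their oscillatory components. We know of no earlier detection boundary for sparse spectral changes in the presence of lines.

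Several of our tools are borrowed. Lines at Fourier frequencies act like cellwise outliers (Alqallaf et al., 2009), and Liu et al. (2021) relate such corruption to transport distances. Stability of spectral statistics under low-rank perturbation is standard in random matrix theory; see Guntuboyina and Leeb (2009). Our lower bounds use the second moment method as in Berthet and Rigollet (2013), the transport inequality of Marton (1986), and moment matching as in Lepski et al. (1999). Cai and Jin (2010) showed, for scalar observations, that sparse effects can imitate a change of Gaussian variance.

Section 2 sets out the problem and Section 3 the method. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. The proofs are in the Supplementary Materials that follow.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{(q)}$ for the Schatten $q$-norm. Functions of symmetric matrices act on the eigenvalues. For a Hermitian matrix $\mathbf A$, the sparse spectral norm is
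$$\rho(\mathbf A,k)=\sup\{|\mathbf c^*\mathbf A\mathbf c|:\mathbf c\in\mathbb C^p,\ \|\mathbf c\|=1,\ \|\mathbf c\|_0\le k\}.$$
A sinusoid is a sequence $a\cos(\omega t+\vartheta)$. The letters $c$ and $C$ denote positive absolute constants, whose values may vary.

## 2 Main problem

We observe
$$\mathbf X_t=\mathbf Z_t+\mathbf L_t\in\mathbb R^p,\qquad t=1,\dots,N,$$
where $\mathbf Z$ is the continuous part and $\mathbf L$ holds the lines. Unknown change points $0=\tau_0<\tau_1<\dots<\tau_Q<\tau_{Q+1}=N$ divide time into segments $(\tau_{q-1},\tau_q]$. Either component may change at $\tau_q$. Put $\Delta_q=\min(\tau_q-\tau_{q-1},\tau_{q+1}-\tau_q)$.

**Assumption 1.** On the $q$th segment, $\mathbf Z$ has the law of a centred stationary Gaussian process with
$$\mathbb E\,\mathbf Z_{t+h}\mathbf Z_t^\top=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ih\omega}\mathbf f_q(\omega)\,d\omega .$$
There are known constants $\sigma_k>0$ such that $\rho(\mathbf f_q(\omega),k)\le\sigma_k^2$ for all $q$, $\omega$ and $k$.

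The densities need not be smooth or invertible, and the segments may depend on one another in any way. Since $\sigma_k$ may grow with $k$, common factors are allowed. For the lines we adopt one of two assumptions.

**Assumption 2.** On each segment, each coordinate of $\mathbf L$ is a sum of at most $r$ sinusoids, and at most $R$ distinct frequencies occur in the whole panel. The bounds $r\le R\le\infty$ are known. The sinusoids may be random and may depend on $\mathbf Z$.

**Assumption 3.** On each segment, each coordinate of $\mathbf L$ is a sum of at most $r$ sinusoids with nonrandom frequencies, where $r$ is known. Within a segment, all amplitudes and phases are mutually independent and independent of $\mathbf Z$, and the phases are uniform.

Assumption 2 includes harmonic regression with unknown coefficients. It also includes a piecewise constant mean, which is a line at frequency zero. Assumption 3 describes stationary segments whose spectral measures have atoms, with the atoms incoherent across series.

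Let $\mathbf g_q=\mathbf f_{q+1}-\mathbf f_q$, and let $\mathbf C_q(h)$ be the corresponding change in the lag-$h$ autocovariance. The Bartlett smoothing of $\mathbf g_q$ at an integer lag $D$ is
$$\mathbf g_{q,D}(\omega)=\sum_{|h|<D}(1-|h|/D)\,\mathbf C_q(h)e^{-\mathrm ih\omega}.$$

**Definition 1.** The change at $\tau_q$ has *type* $(k,D,\kappa)$, where $\kappa>0$, if
$$\sup_\omega\rho(\mathbf g_{q,D}(\omega),k)\ge\kappa\sigma_k^2\qquad\text{and}\qquad\sup_\omega\rho(\mathbf g_q(\omega),k)\le2\kappa\sigma_k^2 .$$

Thus $\kappa\le1$ is the relative height of the peak of the change, up to a factor of two. At least half of that height survives smoothing over a band of width about $1/D$. By Fejér's theorem, every continuous $\mathbf g_q\not\equiv0$ has a type. Complex directions are allowed, so changes in lead–lag relations are covered.

For example, suppose that a factor $\boldsymbol\gamma W_t$ enters at $\tau_q$, with a $k$-sparse unit loading $\boldsymbol\gamma$. Then $\mathbf g_q=f_W\boldsymbol\gamma\boldsymbol\gamma^\top$, and $\kappa$ and $1/D$ describe the height and width of the peak of $f_W$.

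## 3 Methodology

### 3.1 Block Fourier transforms

Consider a window $(t,t+\ell]$ of length $\ell=(2d-1)D$, and a frequency $\omega$ in the grid $\Omega_D=\{j/(2D):0\le j\le7D\}$. Cut the window into $2d-1$ blocks and set
$$\mathbf Y_s=\frac1{\sqrt D}\sum_{u=1}^D\begin{pmatrix}\cos(\omega u)\,\mathbf X_{t+(s-1)D+u}\\ \sin(\omega u)\,\mathbf X_{t+(s-1)D+u}\end{pmatrix}\in\mathbb R^{2p},\qquad s=1,\dots,2d-1 .$$
This operation turns a sinusoid in time into a sinusoid in $s$. A set $\mathbb S$ of $k$ series selects $2k$ coordinates of $\mathbf Y$. After division by $\sigma_k$, these give sequences $\mathbf y_1,\dots,\mathbf y_{2k}\in\mathbb R^{2d-1}$.

### 3.2 Projection of clipped Hankel matrices

For $\mathbf y\in\mathbb R^{2d-1}$, define the symmetric matrix $\mathcal H(\mathbf y)=d^{-1/2}(y_{a+b-1})_{a,b\le d}$. Fix $\eta=1/1600$ and let
$$\phi(x)=\frac{x}{1+\eta^2x^2},\qquad\psi(x)=\frac{x^2}{1+\eta^2x^2}.$$
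For a unit vector $\mathbf v\in\mathbb R^{2k}$, our statistic is
$$F=\operatorname{tr}\psi\Big(\sum_{j=1}^{2k}v_j\,\phi\{\mathcal H(\mathbf y_j)\}\Big).\tag{1}$$
If Assumption 2 is adopted and $R<\sqrt k\,r$, we replace $\phi$ by the identity. We call this the *unclipped case*.

With $\eta=0$, the statistic would be a weighted sum of squares of the projected series, that is, an estimate of its power near $\omega$. The inner function limits the influence of a line in coordinate $j$ to a multiple of $|v_j|$. The outer function has a bounded derivative, so these influences at most add up, to a multiple of $r\|\mathbf v\|_1\le r\sqrt{2k}$.

### 3.3 Change point estimation

Let $\mathbb V_k$ be a $1/6$-net of the unit sphere of $\mathbb R^{2k}$ with at most $13^{2k}$ points. For a level $\alpha\in(0,1)$, put
$$x_k=\log\Big\{32N^3\,2^k\,13^{2k}\tbinom pk\big/\alpha\Big\},$$
$$b_{k,d}=\frac{\sqrt{2dx_k}}{\eta}+\frac1{\eta^2}\times\begin{cases}6\min(\sqrt k\,r,R)&\text{under Assumption 2},\\ 4\sqrt{rx_k}&\text{under Assumption 3}.\end{cases}$$

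**Algorithm 1.** The inputs are the data, the level $\alpha$, the bounds in the assumptions, and a maximal sparsity $k_{\max}\le p$.

1. For all $t,d,D$ with $(t-\ell,t+\ell]\subseteq(0,N]$, and all $\omega\in\Omega_D$, $k\le k_{\max}$, $|\mathbb S|=k$ and $\mathbf v\in\mathbb V_k$, compute (1) on $(t-\ell,t]$ and on $(t,t+\ell]$.
2. Flag $(t-\ell,t+\ell]$ if the two values differ by more than $2b_{k,d}$.
3. Report a shortest flagged interval and discard all flagged intervals that meet it. Repeat until none remain.

Step 3 follows Baranowski et al. (2019) and Fryzlewicz (2024). We say that an interval contains $\tau_q$ if it includes both $\tau_q$ and $\tau_q+1$.

## 4 Theoretical properties

The first result bounds the false discoveries and gives the segment length that suffices for detection.

**Theorem 1.** *Suppose that Assumption 1 holds, together with Assumption 2 or 3. With probability at least $1-\alpha$, the following statements hold simultaneously.*

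*(i) Every reported interval contains a change point.*

*(ii) Let the change at $\tau_q$ have type $(k,D,\kappa)$ with $k\le k_{\max}$. Under Assumption 2, put $\theta=\min(\sqrt k\,r,R)/\kappa$. Under Assumption 3, put $\theta=r$, and suppose that the lines have the same law on both sides of $\tau_q$. If*
$$\Delta_q\ \ge\ n_q:=C_0D\left\{\frac{k\log(ep/k)+\log(N/\alpha)}{\kappa^2}+\theta\right\},\tag{2}$$
*where $C_0$ is an absolute constant, then some reported interval contains $\tau_q$, contains no other change point, and has length at most $n_q$.*

*If (ii) applies to every change point, then exactly $Q$ intervals are reported.*

The procedure adapts to $k$, $D$, $\kappa$ and the frequency of the change, all of which may vary from one break to the next. It needs neither an eigengap nor an initial direction.

With $k_{\max}=2$ it runs in polynomial time, and $\rho(\mathbf g,2)\ge\rho(\mathbf g,k)/k$ bounds the loss of signal. To compare with Zhang and Chan (2023), take their Gaussian model, with sparsity $k_0$, eigenvalues at least $\lambda$ and spacing $N\delta$. Their decay condition gives $\sigma_2=O(1)$ and $\sup_\omega\rho(\mathbf g_q-\mathbf g_{q,D},2)=O(1/D)$. Each change therefore has a type $(2,D,\kappa)$ with $\kappa\gtrsim\lambda/k_0$ and $D\lesssim k_0/\lambda$. After adding $r$ arbitrary lines to each series, and taking $\alpha=1/N$, we obtain
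$$n_q\lesssim(k_0/\lambda)^3\log(Np)+(k_0/\lambda)^2\,r .$$
Their theory has no lines and requires $N\delta^5\gtrsim(k_0/\lambda)^6\log(Np)$.

We turn to optimality. Let $N=2n$, $D\le n$, $1\le k\le p$, $0<\kappa\le1/6$ and $r\ge1$, and let Assumption 1 hold with all $\sigma_k^2=2$. The null hypothesis is that there is no change point. The alternative is a single change of type $(k,D,\kappa)$ at time $n$. The *risk* of a test is the sum of its worst-case error probabilities of the two kinds.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that every test has risk at least $1/2$ whenever*
$$n\le c_0D\left\{\frac{k\log(ep/k)}{\kappa^2}+\theta\right\},\tag{3}$$
*in each of the following settings.*

*(i) The lines satisfy Assumption 2, and $\theta=\min(\sqrt k\,r,R)/\kappa$.*

*(ii) The lines satisfy Assumption 2, are deterministic and do not change, and $\theta=\min(\sqrt k\,r,\sqrt{rR})/(\kappa\log^9N)$.*

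*(iii) The lines satisfy Assumption 3 and do not change, and $\theta=r$.*

Suppose that $\alpha$ is fixed and $\log N\lesssim k\log(ep/k)$, as happens when $p$ is at least a fixed power of $N$. Then (2) and (3) agree up to constants in settings (i) and (iii). In setting (ii), they agree up to $\log^9N$ when the frequencies are shared ($R=r$) or unrestricted ($R\ge kr$). So the factor $\sqrt k$ does not come from letting the lines depend on the noise.

Two consequences are worth noting. First, each series can carry of order $\sqrt k\log(ep/k)/\kappa$ arbitrary lines at no cost in rate. Second, take $R=\infty$ and a known direction $\boldsymbol\gamma$ with $k$ nonzero entries. The scalar series $\boldsymbol\gamma^\top\mathbf X_t$ can carry any $kr$ lines. Theorem 2(i) with $p=1$ shows that a test based on this series alone needs $n\gtrsim Dkr/\kappa$. Clipping before projecting saves a factor $\sqrt k$ in this term.

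## 5 Discussion

We have found the segment length needed to detect a sparse change in a Gaussian continuous spectrum in the presence of lines. It depends on the number of lines, on how they are shared between series, and on whether their phases are independent.

The results have limits. Some bound on the number of lines is unavoidable, by Theorem 2(ii), but we have also taken the $\sigma_k$ as known. Power is proved only for changes in the continuous part, although a change in the lines alone may also be reported. The lower bounds concern detection, and we do not claim that the interval lengths are optimal for localization. The constants are far too conservative for direct use, and we report no numerical study.

Two questions remain open. One is the exact rate for deterministic lines, including the range $r<R<kr$. The other is whether the term $\sqrt k\,r/\kappa$ can be attained in polynomial time.

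## Supplementary Materials

### S1 Proof of Theorem 1

#### S1.1 Preliminaries

Fix $d,D,\omega,\mathbb S,\mathbf v$ and a window inside one segment. Let $\mathbf z=(\mathbf z_1,\dots,\mathbf z_{2k})$ be the contribution of $\mathbf Z$ to $(\mathbf y_1,\dots,\mathbf y_{2k})$. Write
$$\mathbf H_j=\mathcal H(\mathbf y_j)=\mathcal H(\mathbf z_j)+\mathbf B_j,\qquad\mathbf M=\sum_jv_j\phi(\mathbf H_j),\qquad F=F(\mathbf z,\mathbf B)=\operatorname{tr}\psi(\mathbf M).$$
The Hankel matrix of a sinusoid has rank at most two, so $\operatorname{rank}\mathbf B_j\le2r$.

The block transform has operator norm at most one. The norm of a block Toeplitz matrix is at most the supremum of the norm of its symbol. Hence $\operatorname{Cov}(\mathbf z)\preceq\mathbf I$. For the same reason, across a change of type $(k,D,\kappa)$ the matrix $\operatorname{Cov}(\mathbf z)$ moves by at most $2\kappa$ in operator norm.

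Let $\mathbf E_s$ be the image under $\mathcal H$ of the $s$th coordinate vector. Then
$$\|\mathcal H(\mathbf y)\|_F\le\|\mathbf y\|,\qquad\|\mathbf E_s\|=d^{-1/2},\qquad\sum_{s=1}^{2d-1}\|\mathbf E_s\|_F^2=d .$$
If $\mathbf y$ is centred Gaussian with covariance at most $\mathbf I$, then
$$\mathbb E\|\mathcal H(\mathbf y)\|_F^2\le d,\qquad\mathbb E\|\mathcal H(\mathbf y)\|_{(4)}^4\le3d.\tag{4}$$
By convexity, it suffices to check this for identity covariance. The fourth moment is then $d^{-2}$ times a sum over four indices. Each of the three Wick pairings imposes a linear constraint on the indices, and so leaves at most $d^3$ terms.

For symmetric $\mathbf H$, let $\mathbf G=\mathbf G(\mathbf H)=(\mathbf I-\mathrm i\eta\mathbf H)^{-1}$. Then
$$\|\mathbf G\|\le1,\quad\|\mathbf G-\mathbf I\|_F\le\eta\|\mathbf H\|_F,\quad\phi(\mathbf H)=\eta^{-1}\operatorname{Im}\mathbf G,\quad\psi(\mathbf H)=\eta^{-2}(\mathbf I-\operatorname{Re}\mathbf G).$$
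The derivatives of $\mathbf G$ are
$$\partial^a\mathbf G[\mathbf A_1,\dots,\mathbf A_a]=(\mathrm i\eta)^a\sum_\pi\mathbf G\mathbf A_{\pi(1)}\mathbf G\cdots\mathbf A_{\pi(a)}\mathbf G,\tag{5}$$
where the sum is over permutations. In particular $\partial\phi(\mathbf H)[\mathbf A]=\operatorname{Re}(\mathbf G\mathbf A\mathbf G)$, which has Frobenius norm at most $\|\mathbf A\|_F$. We also use $|\phi|\le1/(2\eta)$ and $|\psi'(x)|\le\min(2|x|,1/\eta)$.

#### S1.2 Three lemmas

**Lemma 1.** *In the clipped case,*
$$|F(\mathbf z,\mathbf B)-F(\mathbf z,\mathbf B')|\le2\eta^{-2}\sum_j|v_j|\operatorname{rank}(\mathbf B_j-\mathbf B_j').$$
*In the unclipped case, the bound is $2\eta^{-2}\operatorname{rank}\sum_jv_j(\mathbf B_j-\mathbf B'_j)$.*

*Proof.* Suppose that $\mathbf H-\mathbf H'$ has rank $a$. By the resolvent identity, $\mathbf G(\mathbf H)-\mathbf G(\mathbf H')$ has rank at most $a$, and its norm is at most $2$. Applied to $\mathbf M$, this gives the unclipped bound. Taking imaginary parts gives
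$$\operatorname{rank}\{\phi(\mathbf H)-\phi(\mathbf H')\}\le2a,\qquad\|\phi(\mathbf H)-\phi(\mathbf H')\|\le1/\eta.\tag{6}$$
The derivative of $\operatorname{tr}\psi$ at $\mathbf M$ is $\psi'(\mathbf M)$, of norm at most $1/\eta$. So $\operatorname{tr}\psi$ is $\eta^{-1}$-Lipschitz in nuclear norm, and (6) gives the clipped bound. ∎

**Lemma 2.** *For fixed $\mathbf B$, the map $\mathbf z\mapsto F(\mathbf z,\mathbf B)$ is Lipschitz with constant $\sqrt d/\eta$.*

*Proof.* The derivative in a direction $\mathbf u$ is at most $\|\psi'(\mathbf M)\|_F\sum_j|v_j|\|\mathbf u_j\|\le\eta^{-1}\sqrt d\,\|\mathbf u\|$ in absolute value. ∎

The main lemma shows that $F$ responds to a change of covariance almost as the quadratic form $F_0(\mathbf z)=\|\mathcal H(\sum_jv_j\mathbf z_j)\|_F^2$ does. The error is proportional to the size of the change and does not involve $k$.

**Lemma 3.** *Let $\mathbf z^0$ and $\mathbf z^1$ be centred Gaussian vectors, with covariances at most $\mathbf I$ that differ by at most $\lambda$ in operator norm. Suppose that either $\mathbf B=0$, or we are in the clipped case, $\mathbf B$ arises from Assumption 3 independently of $\mathbf z^0$ and $\mathbf z^1$, and $2r\le\eta^2d$. Then*
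$$\big|\mathbb EF(\mathbf z^1,\mathbf B)-\mathbb EF(\mathbf z^0,\mathbf B)-\{\mathbb EF_0(\mathbf z^1)-\mathbb EF_0(\mathbf z^0)\}\big|\le100\,\eta\lambda d .$$

*Proof.* When $\mathbf B=0$, read $r=0$ below.

*Step 1: interpolation.* Let $\boldsymbol\Delta$ be the difference of the two covariances. By Gaussian interpolation, the expression inside the absolute value equals
$$\frac12\int_0^1\mathbb E\operatorname{tr}\{\boldsymbol\Delta\,\nabla_{\mathbf z}^2(F-F_0)(\mathbf z^t)\}\,dt,$$
where $\mathbf z^t$ has the linearly interpolated covariance. Write $\boldsymbol\Delta=\lambda(\boldsymbol\Delta_+-\boldsymbol\Delta_-)$ with $0\preceq\boldsymbol\Delta_\pm\preceq\mathbf I$. It suffices to prove
$$|\mathbb E\,\partial^2(F-F_0)(\mathbf z)[\mathbf u,\mathbf u]|\le100\,\eta d\tag{7}$$
when $\mathbf z$, $\mathbf u$ and $\mathbf B$ are independent, and $\mathbf z$ and $\mathbf u$ are centred Gaussian with covariances at most $\mathbf I$.

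Put $\mathbf U_j=\mathcal H(\mathbf u_j)$, $\mathbf U=\sum_jv_j\mathbf U_j$, $\mathbf K=\mathbf G(\mathbf M)$, and
$$\mathbf M_1=\sum_jv_j\,\partial\phi(\mathbf H_j)[\mathbf U_j],\qquad\mathbf M_2=\sum_jv_j\,\partial^2\phi(\mathbf H_j)[\mathbf U_j,\mathbf U_j].$$
The chain rule and (5) give
$$\partial^2(F-F_0)[\mathbf u,\mathbf u]=2\operatorname{Re}\operatorname{tr}(\mathbf K\mathbf M_1\mathbf K\mathbf M_1\mathbf K)-2\operatorname{tr}\mathbf U^2+\operatorname{tr}\{\psi'(\mathbf M)\mathbf M_2\}.\tag{8}$$

*Step 2: moment bounds.* We claim that
$$\mathbb E\|\mathbf M\|_F^2\le5d,\quad\mathbb E\|\mathbf M_1\|_F^2\le d,\quad\mathbb E\|\mathbf M_1-\mathbf U\|_F^2\le72\eta^2d,\quad\mathbb E\|\mathbf M_2\|_F^2\le27\eta^2d.\tag{9}$$
In the unclipped case, $\mathbf M_1=\mathbf U$ and $\mathbf M_2=0$, so (9) follows from (4). Consider the clipped case.

Given $\mathbf z$ and $\mathbf B$, the matrix $\mathbf M_1$ is linear in $\mathbf u$. Hence $\mathbb E\|\mathbf M_1\|_F^2\le\sum_jv_j^2\sum_s\|\mathbf E_s\|_F^2=d$. Likewise, with $\mathbf G_j=\mathbf G(\mathbf H_j)$,
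$$\mathbb E\|\mathbf M_1-\mathbf U\|_F^2\le\sum_jv_j^2\sum_s\mathbb E\|\mathbf G_j\mathbf E_s\mathbf G_j-\mathbf E_s\|_F^2\le8\max_j\mathbb E\|\mathbf G_j-\mathbf I\|_F^2 .$$
Removing $\mathbf B_j$ alters $\mathbf G_j$ by a matrix of rank at most $2r$ and norm at most $2$. So $\|\mathbf G_j-\mathbf I\|_F\le\eta\|\mathcal H(\mathbf z_j)\|_F+2\sqrt{2r}$. By (4), its second moment is at most $9\eta^2d$, which proves the third bound.

For the other two bounds we need cancellation across series. Let the $g_j$ be bounded, smooth, odd matrix functions with bounded derivatives. Then
$$\mathbb E\Big\|\sum_jv_jg_j(\mathbf H_j)\Big\|_F^2\le\sum_jv_j^2\Big\{\sum_s\mathbb E\|\partial g_j(\mathbf H_j)[\mathbf E_s]\|_F^2+2\,\mathbb E\|\mathbb E_{\mathbf z}\,g_j(\mathbf H_j)\|_F^2\Big\}.\tag{10}$$
The first term bounds the conditional variance given $\mathbf B$, by the Gaussian Poincaré inequality. For the second, note that $\mathbb E_{\mathbf z}g_j(\mathbf H_j)$ is an odd function of $\mathbf B_j$, whose law is symmetric. These conditional means are therefore centred. They are independent across series, and each series supplies two indices $j$, which accounts for the factor $2$.

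Take $g_j=\phi$. The first term in braces is at most $d$. Since $\mathbb E\phi\{\mathcal H(\mathbf z_j)\}=0$, (6) bounds the second by $8r/\eta^2\le4d$. This proves the first bound in (9).

Now condition on $\mathbf u$ and take $g_j=\partial^2\phi(\cdot)[\mathbf U_j,\mathbf U_j]$, which is odd. By (5) and Hölder's inequality,
$$\|g_j\|_F\le2\eta\|\mathbf U_j\|_{(4)}^2,\qquad\|\partial g_j[\mathbf E_s]\|_F\le6\eta^2d^{-1/2}\|\mathbf U_j\|_{(4)}^2 .$$
So (10) and (4) give $\mathbb E\|\mathbf M_2\|_F^2\le3d(72\eta^4+8\eta^2)\le27\eta^2d$.

*Step 3: conclusion.* In the first term of (8), replace $\mathbf M_1$ by $\mathbf U$, and then replace each of the three factors $\mathbf K$ by $\mathbf I$. This bounds the absolute value of (8) by
$$2\|\mathbf M_1-\mathbf U\|_F(\|\mathbf M_1\|_F+\|\mathbf U\|_F)+6\eta\|\mathbf M\|_F\|\mathbf U\|_{(4)}^2+2\|\mathbf M\|_F\|\mathbf M_2\|_F .$$
The vector $\sum_jv_j\mathbf u_j$ has covariance at most $\mathbf I$, so (4) applies to $\mathbf U$. By (9) and the Cauchy–Schwarz inequality, the expectation is at most $(4\sqrt{72}+6\sqrt{15}+2\sqrt{135})\eta d<100\eta d$. This proves (7). ∎

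#### S1.3 Completion of the proof

*A good event.* For a window inside one segment, let $\mu=\mathbb EF(\mathbf z,0)$ under Assumption 2, and $\mu=\mathbb EF(\mathbf z,\mathbf B)$ under Assumption 3. In both cases, $\mu$ does not depend on the position of the window within the segment. We claim that
$$\mathbb P(|F-\mu|>b_{k,d})\le4e^{-x_k}.\tag{11}$$

Under Assumption 2, Lemma 1 gives $|F(\mathbf z,\mathbf B)-F(\mathbf z,0)|\le6\eta^{-2}\min(\sqrt k\,r,R)$ for every realization. Lemma 2 and Gaussian concentration bound $|F(\mathbf z,0)-\mu|$ by $\sqrt{2dx_k}/\eta$, except with probability $2e^{-x_k}$.

Under Assumption 3, apply the same concentration bound conditionally on $\mathbf B$. Redrawing the amplitude and phase of one line changes two matrices $\mathbf B_j$ and $\mathbf B_{j'}$, each by rank at most two. By Lemma 1, it changes $\mathbb E_{\mathbf z}F$ by at most $4\eta^{-2}(|v_j|+|v_{j'}|)$. The squares of these bounds sum to at most $32r\eta^{-4}$. McDiarmid's inequality then bounds $|\mathbb E_{\mathbf z}F-\mu|$ by $4\eta^{-2}\sqrt{rx_k}$, except with probability $2e^{-x_k}$. This proves (11).

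There are at most $8N^3$ choices of the starting time and $(d,D,\omega)$. By a union bound, with probability at least $1-\alpha$ we have $|F-\mu|\le b_{k,d}$ for all windows inside a segment and all parameters. We work on this event. An interval that contains no change point is not flagged, which proves (i).

*The signal.* Let the change at $\tau_q$ have type $(k,D,\kappa)$. Choose a unit vector $\mathbf c$, supported on a set $\mathbb S$ of size $k$, and a frequency that attain the first supremum in Definition 1. By conjugation, we may take this frequency in $[0,\pi]$. The function $\mathbf c^*\mathbf g_{q,D}(\cdot)\mathbf c$ is a real trigonometric polynomial of degree less than $D$. By Bernstein's inequality, its modulus is at least $3\kappa\sigma_k^2/4$ at the nearest point $\omega\in\Omega_D$.

Its value at $\omega$ is the change in the variance of $D^{-1/2}\sum_{u=1}^De^{-\mathrm i\omega u}\mathbf c^*\mathbf Z_u$. The real and imaginary parts of this variable are projections of the noise part of $\mathbf Y_s$ on real unit vectors. So the change in the $2k\times2k$ covariance matrix of $(z_{j,s})_{j\le2k}$ has norm at least $3\kappa/8$.

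The net $\mathbb V_k$ retains two thirds of this norm. Hence, for some $\mathbf v\in\mathbb V_k$, the variance of $\sum_jv_jz_{j,s}$ changes by at least $\kappa/4$. The expectation of $F_0$ is $d$ times this variance.

Take $d=\lceil C(x_k/\kappa^2+\theta)\rceil$. For $C$ large, we have $\kappa d/8>4b_{k,d}$, and also $2r\le\eta^2d$ under Assumption 3. Lemma 3 with $\lambda=2\kappa$ shows that $\mu$ changes across $\tau_q$ by at least
$$\kappa d/4-200\eta\kappa d=\kappa d/8 .$$
Since $x_k\le C\{k\log(ep/k)+\log(N/\alpha)\}$, we can choose $C_0$ so that $\ell=(2d-1)D\le n_q/4$. Both halves of $(\tau_q-\ell,\tau_q+\ell]$ then lie inside segments, and this interval is flagged.

*Isolation.* This interval is either reported, or meets a reported interval that is no longer. In both cases, some reported interval of length at most $2\ell$ lies in $(\tau_q-3\ell,\tau_q+3\ell]$. By (i) it contains a change point. Since $\Delta_q\ge4\ell$, that point is $\tau_q$, and there is no other. This proves (ii). The last statement follows because the reported intervals are disjoint. ∎

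### S2 Proof of Theorem 2

Put $m=n/D\ge1$. It suffices to find a mixture of null laws and a mixture of alternative laws within total variation distance $1/2$.

In every construction, the continuous part is standard white noise under the null. Under the alternative, we add $\boldsymbol\gamma W_t1\{t>n\}$, where $\boldsymbol\gamma$ is a real unit vector with at most $k$ nonzero entries and $W$ is an independent scalar Gaussian process. Except in Section S2.4, we take
$$W_t=\frac{\sqrt{3\kappa}}D\sum_{u=0}^{D-1}\epsilon_{t-u},$$
with independent standard normal $\epsilon_t$. The spectral density $h$ of $W$ is at most $3\kappa\le1/2$. Its Bartlett smoothing at frequency zero is $3\kappa D^{-1}\sum_{|u|<D}(1-|u|/D)^2\ge2\kappa$. So the change has type $(k,D,\kappa)$.

Reading the indices of $\epsilon$ modulo $N$ does not alter the law of $W$ on $(n,N]$. We may therefore write
$$W=\sum_{l=1}^N\sqrt{h_l}\,\xi_l\,\mathbf e_l,\qquad0\le h_l\le\tfrac12,\qquad\sum_lh_l=6\kappa m.\tag{12}$$
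Here the $\xi_l$ are independent standard normal variables, and $(\mathbf e_l)$ is the real orthonormal Fourier basis of $\mathbb R^N$. Each $\mathbf e_l$ is a sinusoid.

#### S2.1 The term without lines

Let $b=\lfloor p/k\rfloor$, and take $k$ disjoint groups of $b$ series. Draw $\boldsymbol\gamma$ by choosing one series uniformly from each group and giving it the value $\pm k^{-1/2}$ with a random sign. Use no lines.

Let $\boldsymbol\Gamma$ be the covariance matrix of $W$ on $(n,N]$. Then $\|\boldsymbol\Gamma\|\le3\kappa$ and $\operatorname{tr}\boldsymbol\Gamma^2\le9\kappa^2m$. With $\boldsymbol\gamma'$ an independent copy of $\boldsymbol\gamma$, the chi-square divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\det\{\mathbf I-(\boldsymbol\gamma^\top\boldsymbol\gamma')^2\boldsymbol\Gamma^2\}^{-1/2}\le\mathbb E\exp\{6\kappa^2m(\boldsymbol\gamma^\top\boldsymbol\gamma')^2\}.$$

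Now $k\boldsymbol\gamma^\top\boldsymbol\gamma'$ is a sum of $k$ independent variables, each with moment generating function
$$1+(\cosh s-1)/b\le\exp\{2s^2/\log(eb)\}.$$
To check this bound, use $\cosh s-1\le s^2e^{|s|}/2$ when $|s|\le\frac12\log(eb)$, and bound the left side by $e^{|s|}$ otherwise. Linearizing the square with an auxiliary normal variable gives
$$1+\chi^2\le\big[1-48\kappa^2m/\{k\log(eb)\}\big]^{-1/2}$$
whenever the bracket is positive. Since $\log(eb)\ge\frac12\log(ep/k)$, we get $\chi^2\le1$ if $\kappa^2m\le k\log(ep/k)/128$. The total variation distance is then at most $1/2$, in all three settings.

Take $c_0\le1/256$. In the remaining case, (3) implies
$$\kappa^2m\ge k/128,\qquad m\le2c_0\theta,\tag{13}$$
and we assume this from now on.

#### S2.2 Setting (i)

Let $\boldsymbol\gamma$ equal $k^{-1/2}$ on the first $k$ series. Consider the periodic arrays formed by white noise on these series, without and with the term $\boldsymbol\gamma W$. By (12), their Fourier coefficients are independent across $l$, with laws
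$$P_0=N(0,\mathbf I_k)\qquad\text{and}\qquad P_1=N(0,\mathbf I_k+h_l\boldsymbol\gamma\boldsymbol\gamma^\top).$$
We couple these laws so that few coordinates differ.

We have $\chi^2(P_1,P_0)=(1-h_l^2)^{-1/2}-1\le h_l^2$. So their total variation distance $a$ is at most $h_l$, and we may assume $a>0$. Write $P_i=(1-a)P_*+aQ_i$, where $aQ_1$ and $aQ_0$ are the positive and negative parts of $P_1-P_0$. Then
$$\mathrm{KL}(Q_i\,\|\,P_0)\le\log\int(dQ_i/dP_0)^2\,dP_0\le h_l^2/a^2 .$$

Marton's inequality states that a law $Q$ and a product law $P$ on $k$ coordinates admit a coupling with expected Hamming distance at most $\{k\,\mathrm{KL}(Q\|P)/2\}^{1/2}$ (Marton, 1986; Boucheron et al., 2013, Chapter 8). Using it twice couples $Q_0$ and $Q_1$ with expected distance at most $\sqrt{2k}\,h_l/a$.

Use this coupling with probability $a$, and the identity coupling of $P_*$ otherwise. Then permute the coordinates at random, which preserves both marginals. The two vectors differ with probability at most $h_l$, and any given coordinate differs with probability at most $\sqrt2\,h_l/\sqrt k$.

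Do this independently for each $l$. By (12) and (13), the expected number of affected indices $l$ is at most $6\kappa m\le12c_0R$. In each series, the number of affected coefficients is a sum of independent indicators, with mean at most $9\kappa m/\sqrt k\le18c_0r$. Moreover, (13) gives $r\ge\sqrt k$.

By Markov's inequality and the Chernoff bound, the difference of the two arrays satisfies Assumption 2 except with probability
$$12c_0+k(18ec_0)^{\sqrt k}\le1/2,$$
for $c_0$ small.

Under the alternative, use the second array as the continuous part on $(n,N]$. As the lines there, use the first array minus the second when this satisfies Assumption 2, and zero otherwise. Fill all other entries with independent white noise. The observations then coincide with pure white noise with probability at least $1/2$. This proves (i).

#### S2.3 Setting (ii)

The lines must now be drawn independently of the noise. The next lemma imitates the generator of a Gaussian perturbation by sparse jumps.

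**Lemma 4.** *Let $\varphi$ be the standard normal density on a Euclidean space, let $\|\boldsymbol\beta\|\le1$, and let $J\ge2$ be an integer. There is a signed measure $\Lambda$ of total mass zero with the following properties.*

*(a) $|\Lambda|$ is at most $128J^8$ times a mixture of product laws. Under each of these laws, coordinate $i$ is nonzero with probability at most $|\beta_i|$.*

*(b) $\|\Lambda*\varphi-\partial_{\boldsymbol\beta}^2\varphi\|_{L^1}\le CJ^82^{-J}$.*

*Proof.* Let $\nu$ be the arcsine law on $[-1,1]$ and $T_i$ the Chebyshev polynomials. For $|a|\le1/2$, put
$$K_a(x)=2\sum_{i=1}^J\{T_i(a)-T_i(0)\}T_i(x).$$
Then $\int qK_a\,d\nu=q(a)-q(0)$ for polynomials $q$ of degree at most $J$. Since $|T_i'|\le2i$ on $[-1/2,1/2]$, we have $|K_a|\le B|a|$ on $[-1,1]$, where $B=4J^2$.

For $\varepsilon\in\{-1,0,1\}$ and $w\in[0,1]$, let $\pi_{\varepsilon,w}$ be the product over $i$ of the measures
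$$(1-w|\beta_i|)\,\delta_0+\big(w|\beta_i|+K_{\varepsilon w\beta_i/B}\big)\,\nu .$$
Each factor is a probability law with mass $w|\beta_i|$ off zero. For $1\le j\le J$, its $j$th moment is $(u\beta_i)^j+w|\beta_i|\int x^jd\nu$, where $u=\varepsilon w/B$.

Consequently, for each multivariate polynomial $q$ of total degree at most $J$, there is a polynomial $P_q(u,w)$ of total degree at most $J$ such that
$$\int q\,d\pi_{\varepsilon,w}=P_q(\varepsilon w/B,w),\qquad P_q(u,0)=q(u\boldsymbol\beta).$$
The functions $p_\varepsilon(w)=P_q(\varepsilon w/B,w)$ therefore satisfy
$$p_1''(0)+p_{-1}''(0)-2p_0''(0)=2B^{-2}\,\partial^2_{\boldsymbol\beta}q(0).$$

Markov's polynomial inequality gives $|p''(0)|\le4J^4\sup_{[0,1]}|p|$ for polynomials of degree at most $J$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $[0,1]$, of norm at most $4J^4$, such that $\int p\,d\zeta=p''(0)$ for all such $p$. Set
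$$\Lambda=\frac{B^2}2\int(\pi_{1,w}+\pi_{-1,w}-2\pi_{0,w})\,\zeta(dw).$$
This measure has total mass zero and satisfies (a). Also, $\int q\,d\Lambda=\partial^2_{\boldsymbol\beta}q(0)$ whenever $\deg q\le J$.

For (b), use the Hermite expansion $\varphi(\mathbf x-\mathbf s)/\varphi(\mathbf x)=\sum_{\mathbf j}\mathbf s^{\mathbf j}\mathrm{He}_{\mathbf j}(\mathbf x)/\mathbf j!$ over multi-indices $\mathbf j$. In $(\Lambda*\varphi-\partial^2_{\boldsymbol\beta}\varphi)/\varphi$, all terms with $|\mathbf j|\le J$ cancel. For each $\pi=\pi_{\varepsilon,w}$, the remaining terms have squared $L^2(\varphi)$ norm
$$\sum_{|\mathbf j|>J}\frac{(\int\mathbf s^{\mathbf j}d\pi)^2}{\mathbf j!}\le4^{-J}\iint e^{4\mathbf s^\top\mathbf s'}\pi(d\mathbf s)\,\pi(d\mathbf s')\le4^{-J}\prod_i(1+e^4\beta_i^2)\le C4^{-J}.$$
Minkowski's inequality and the Cauchy–Schwarz inequality give (b). ∎

Let $k'=\min(k,\lfloor R/r\rfloor)$, and let $\boldsymbol\gamma$ equal $k'^{-1/2}$ on the first $k'$ series. We work with the $k'N$ Fourier coefficients of these series over the whole sample.

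Let $\mathbf a_l$ be the vector of Fourier coefficients of $\mathbf e_l1\{t>n\}$. Then $\|\mathbf a_l\|\le1$, and the Dirichlet kernel bound gives $\|\mathbf a_l\|_1\le C\log N$. By (12), the alternative adds to the white noise a Gaussian vector with covariance $\sum_lh_l\boldsymbol\beta_l\boldsymbol\beta_l^\top$, where $\boldsymbol\beta_l=\boldsymbol\gamma\otimes\mathbf a_l$.

*Matching the laws.* Apply Lemma 4 to each $\boldsymbol\beta_l$, with $J=\lceil C\log N\rceil$, to obtain measures $\Lambda_l$. Let $\Lambda_+-\Lambda_-$ be the Jordan decomposition of $\frac12\sum_lh_l\Lambda_l$. Its two parts have equal mass.

Let $\Pi_\pm^t$ be the compound Poisson law with jump measure $t\Lambda_\pm$. Let $\Phi^t$ be the centred Gaussian law with covariance $t\sum_lh_l\boldsymbol\beta_l\boldsymbol\beta_l^\top$. Define
$$u_t=\varphi*\Phi^t*\Pi_-^t*\Pi_+^{1-t}.$$
Then $u_0$ is the null density with lines drawn from $\Pi_+^1$, and $u_1$ is the alternative density with lines drawn from $\Pi_-^1$. In both, the lines are independent of the continuous part and do not change. Since the masses of $\Lambda_\pm$ cancel,
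$$\frac{du_t}{dt}=\frac12\sum_lh_l\big(\partial^2_{\boldsymbol\beta_l}\varphi-\Lambda_l*\varphi\big)*\Phi^t*\Pi_-^t*\Pi_+^{1-t}.$$
Convolution with a probability law contracts $L^1$. Hence $\|u_1-u_0\|_{L^1}\le CmJ^82^{-J}\le1/4$, provided the constant in $J$ is large.

*Counting the lines.* Let $V$ be the number of nonzero coefficients in a given series under $\Pi_\pm^1$. Under each product law in Lemma 4(a), one jump has a number of nonzero coefficients in that series that is a sum of independent indicators. Its mean is at most $\bar v=C\log N/\sqrt{k'}$.

With $s=\min(1,1/\bar v)$, the exponential formula for Poisson sums gives
$$\log\mathbb Ee^{sV}\le CJ^8\sum_lh_l\big[\exp\{(e^s-1)\bar v\}-1\big]\le Cs\,\frac{\kappa m\log^9N}{\sqrt{k'}} .$$
In this setting $\theta\le\sqrt{2k'}\,r/(\kappa\log^9N)$. So, by (13), the right side is at most $sr/2$ for $c_0$ small, and $\mathbb P(V>r)\le e^{-sr/2}$.

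The two inequalities in (13) also give $r\ge c\,c_0^{-1}\sqrt{k'}\log^9N$, while $s\ge c/\log N$. Therefore $k'e^{-sr/2}\le1/8$ for $c_0$ small.

Condition each prior on the event that every series has at most $r$ nonzero coefficients. At most $k'r\le R$ frequencies then occur. The conditioned priors are supported on deterministic lines satisfying Assumption 2, and the resulting mixtures are within total variation distance $3/8$. This proves (ii).

#### S2.4 Setting (iii)

Only the first series is used. Let $W$ have spectral density $3\kappa1\{|\omega|\le w\}$, where $w=\min(\pi,10/D)$. The Fejér kernel has mass at most $\pi/10$ outside $[-w,w]$, so the change has type $(k,D,\kappa)$.

For a constant $K\ge2$, let $\mathbf P$ be the projection on the Fourier basis vectors with frequency at most $Kw$. Under both hypotheses, add an independent Gaussian vector with covariance $A\mathbf P$. This is a sum of at most $5Km$ sinusoids with independent amplitudes and uniform phases. By (13), it satisfies Assumption 3 once $c_0\le1/(10K)$.

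Let $\boldsymbol\Gamma$ now be the covariance matrix of $W_t1\{t>n\}$. By the formula for the Kullback–Leibler divergence between Gaussian laws and Pinsker's inequality, the total variation distance is at most $\operatorname{tr}\{(\mathbf I+A\mathbf P)^{-1}\boldsymbol\Gamma\}$. As $A\to\infty$, this tends to
$$\operatorname{tr}\{(\mathbf I-\mathbf P)\boldsymbol\Gamma\}=\frac{3\kappa}{2\pi N}\int_{-w}^w\sum_{|\omega_l|>Kw}\Big|\sum_{t=n+1}^Ne^{\mathrm it(\omega-\omega_l)}\Big|^2d\omega\le\frac{C\kappa w}N\sum_{|\omega_l|>Kw}\frac1{\omega_l^2}\le\frac CK .$$
Here $\omega_l$ runs over the Fourier frequencies in $(-\pi,\pi]$, and we used $wN\ge2\pi$. Choose $K$ so that $C/K\le1/4$, and then take $A$ large. This proves (iii). ∎
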